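\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bK}{\mathbf{K}}

\begin{document}

\title[A Short Proof that Counting Stars is Optimal]{A Short Proof that Counting Stars\\ is Constant-Degree Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the problem of testing $G(n,p)$ against its union with a randomly placed copy of an \emph{arbitrary} graph $H=H_n$. Yu, Zadik and Zhang proved that for $p=\Omega(1)$ and constant $D$, whenever the degree-$D$ advantage diverges, the signed count of a star with at most $D$ edges strongly separates the two distributions.

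We give a short, self-contained proof of their theorem. Its second moment analysis is replaced by a single inequality: the planted standard deviation of \emph{any} normalized signed subgraph count is controlled by the advantages of its proper subgraphs. The inequality follows from symmetry and the triangle inequality, and it holds for every $p$. As a by-product, a diverging constant-degree advantage implies strong separation at all edge densities, and in hypergraphs as well.
\end{abstract}

\maketitle

\section{Introduction}

Many conjectured gaps between statistical and computational feasibility concern a subgraph hidden in a random graph, the planted clique problem \cite{Jer92} being the best known. The following model treats all choices of the hidden graph at once.

\begin{definition}[Planted subgraph detection]\label{dfn:planted}
Let $p=p_n\in(0,1)$, and let $H=H_n$ be a graph on the vertex set $[n]$, possibly with isolated vertices. Draw $G_0\sim G(n,p)$ and, independently, a uniform permutation $\pi$ of $[n]$. The goal is to distinguish between
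\begin{enumerate}
\item the \emph{null distribution} $\QQ$, which is the law of $G_0$, and
\item the \emph{planted distribution} $\PP$, which is the law of $G_0\cup\pi(H)$.
\end{enumerate}
\end{definition}

\subsection*{Low-degree polynomials and stars}
A common way to probe such a problem is to restrict the tests to polynomials of low degree \cite{Hop18,KWB}. Yu, Zadik and Zhang \cite{YZZ} settled the case of constant degree for all $H$ and all $p=\Omega(1)$: if any such polynomial succeeds, then so does a signed count of stars.

Their proof has two parts. A short combinatorial argument finds a star count with large \emph{advantage}, meaning that its planted mean far exceeds its null standard deviation. The larger part shows that this count also concentrates under $\PP$. Some argument is needed here, since in related models a large advantage can be caused by rare events \cite{DMW}; see also the discussion in \cite{BW}.

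\subsection*{The planted variance}
In \cite{YZZ} the planted second moment is expanded over the intersection patterns of two stars. The terms are then estimated in cases, according to whether the centers agree, how many edges are shared, and how large the maximum degree of $H$ is. The analysis is specific to stars and uses $p=\Omega(1)$ several times. This raises two questions.
\begin{quote}
\centering
\emph{(Q1) Can the variance be bounded without classifying intersections?}\\
\emph{(Q2) Does concentration really depend on stars, or on $p=\Omega(1)$?}
\end{quote}

\subsection*{Main Contributions (Informal)}
\begin{itemize}
\item We answer (Q1) with a variance bound for the signed count of any graph (Lemma~\ref{lem:variance}). It shows that a count concentrates as soon as its advantage is much larger than those of its proper subgraphs. This gives the main theorem of \cite{YZZ} in full (Theorem~\ref{thm:main}), with no intersection patterns, no case analysis and no estimates on the degrees of $H$.
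\item The answer to (Q2) is no. The same argument shows that for \emph{every} $p$, a diverging constant-degree advantage implies that some signed subgraph count succeeds (Theorem~\ref{thm:allp}). Whether a diverging advantage suffices in this model is asked in the introduction of \cite{YZZ}, and answered there for constant degree and $p=\Omega(1)$.
\end{itemize}

\subsection*{Comparison with previous work}
Theorem~\ref{thm:main} is due to \cite{YZZ},\footnote{Statement numbers and descriptions of proofs in \cite{YZZ} refer to the arXiv version of March 2024.} as are the formula for the advantage (Lemma~\ref{lem:adv}) and the reduction to stars (Lemma~\ref{lem:stars}). We prove both lemmas here. For the second we pass directly to a spanning star forest, as Bangachev and Bresler do when adapting the reduction to stochastic block models \cite[Section 1.5.1]{BB}. Their work, which concerns independent vertex labels and a constant null density, selects a graph by maximizing a root of its Fourier coefficient. Our rule for selecting a star is a variant of theirs.

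The new ingredient is Lemma~\ref{lem:variance}, whose proof combines two familiar devices. One is to fix the planted copy by symmetry, as is done for cliques in \cite[proof of Lemma 4.1]{YZZ} and in \cite{BW}. The other is a double counting of copies of the kind used in \cite{MNSZ}. For other results on arbitrary planted graphs, see \cite{EH} on detection thresholds and \cite{CL} on the consequences of a \emph{vanishing} advantage in sparse graphs. Our proofs do not invoke any result from these papers.

\section{Main Results}

We use the notions of success and advantage from \cite{YZZ}. Graphs on $[n]$ are identified with their edge sets, and $G_e\in\{0,1\}$ indicates whether $e\in G$. Polynomials are in the variables $G_e$ and may depend on $n$.

\begin{definition}[Strong separation]
A polynomial $f$ \emph{strongly separates} $\PP$ and $\QQ$ if
\[
\frac{\max\{\sqrt{\Var_\PP[f]},\sqrt{\Var_\QQ[f]}\}}{|\EE_\PP[f]-\EE_\QQ[f]|}\to0\qquad\text{as } n\to\infty.
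\]
\end{definition}

\begin{definition}[Advantage]
Write $\|f\|=\sqrt{\EE_\QQ[f^2]}$. The \emph{advantage} of a nonzero function $f$ is $\Adv(f)=\EE_\PP[f]/\|f\|$. Its maximum over polynomials of degree at most $D$ is denoted by $\Adv^{\le D}$.
\end{definition}

\subsection*{Characters and signed counts}
For $S\subseteq\binom{[n]}{2}$, let
\[
\chi_S(G)=\prod_{e\in S}\frac{G_e-p}{\sqrt{p(1-p)}}.
\]
These functions are orthonormal under $\QQ$, and those with $|S|\le D$ span the polynomials of degree at most $D$.

A \emph{shape} $\bS$ is a graph without isolated vertices, taken up to isomorphism; the empty shape $\varnothing$ is allowed. An edge set $S$ is a \emph{copy} of $\bS$, written $S\cong\bS$, if its edges and their endpoints form a graph of that shape. The \emph{signed count} of $\bS$ is
\[
f_\bS=\sum_{S\subseteq\binom{[n]}{2}:\ S\cong\bS}\chi_S.
\]
The star with $t$ edges is denoted by $\bK_{1,t}$.

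\subsection{Main Result: Stars are Optimal}

\begin{theorem}[{\cite[Theorem 2.4]{YZZ}}]\label{thm:main}
Let $H=H_n$ be arbitrary, $D=O(1)$ and $p=\Omega(1)$.
\begin{itemize}
\item If $\Adv^{\le D}$ stays bounded, then $\PP$ and $\QQ$ are not strongly separated by any polynomial of degree at most $D$.
\item If $\Adv^{\le D}\to\infty$, then for some $t=t_n\in\{1,\dots,D\}$ the signed star count $f_{\bK_{1,t}}$ strongly separates $\PP$ and $\QQ$, and $\Adv(f_{\bK_{1,t}})\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Our proof takes $t$ to maximize $\Adv(f_{\bK_{1,t}})^{1/t}$. This may differ from the choice in \cite{YZZ}, which maximizes a rescaled advantage. In both proofs $t$ depends on $n$, and this is unavoidable. For example, let $p=1/2$ and $D=2$, and let $H$ be $\lfloor n^{1/8}\rfloor$-regular for even $n$ and a star with $\lfloor n^{7/8}\rfloor$ edges for odd $n$. By Lemma~\ref{lem:adv}, the advantages for $t=1,2$ have orders $n^{1/8},n^{-1/4}$ for even $n$, and $n^{-1/8},n^{1/4}$ for odd $n$.
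\end{remark}

\subsection{An extension to every edge density}
When $p=o(1)$, stars need not be optimal \cite[Lemma 4.1]{YZZ}. The advantage nevertheless remains an exact criterion for success.

\begin{theorem}\label{thm:allp}
Let $H=H_n$ and $p=p_n\in(0,1)$ be arbitrary, and let $D=O(1)$. Some polynomial of degree at most $D$ strongly separates $\PP$ and $\QQ$ if and only if $\Adv^{\le D}\to\infty$. In that case $f_\bS$ does so for some shape $\bS=\bS_n$ with at most $D$ edges.
\end{theorem}

\section{Getting Started for the Proofs}

\subsection*{Notation}
We assume $n\ge 2D$, so that every shape with at most $D$ edges has a copy in $K_n$. There are $O(1)$ such shapes. The constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $H$.

A shape $\bS$ has $|\bS|$ edges and $v(\bS)$ vertices. We write $\bR\subsetneq\bS$ if $\bR$ is the shape of a proper, possibly empty, subset of the edges of $\bS$. Let $N_{\bS,G}$ be the number of copies of $\bS$ in a graph $G$, and put
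\[
N_\bS=N_{\bS,K_n},\qquad \lambda=\sqrt{\frac{1-p}{p}},\qquad a_\bS=\Adv(f_\bS).
\]
For stars we abbreviate $a_t=a_{\bK_{1,t}}$, and we set $a_0=a_\varnothing=1$.

\subsection*{First moments}
Orthonormality gives $\|f_\bS\|^2=N_\bS$. For nonempty $\bS$ it also gives $\EE_\QQ[f_\bS]=0$, and so
\begin{equation}\label{eq:null}
\Var_\QQ[f_\bS]=N_\bS,\qquad \EE_\PP[f_\bS]-\EE_\QQ[f_\bS]=a_\bS\sqrt{N_\bS}.
\end{equation}
Each edge of $S$ that is present in the input contributes the factor $\lambda$ to $\chi_S$. Hence
\begin{equation}\label{eq:plant}
\chi_S(G_0\cup H)=\lambda^{|S\cap H|}\,\chi_{S\setminus H}(G_0).
\end{equation}

\begin{lemma}\label{lem:adv}
We have $a_\bS=\lambda^{|\bS|}N_{\bS,H}/\sqrt{N_\bS}$ and $(\Adv^{\le D})^2=\sum_{|\bS|\le D}a_\bS^2$.
\end{lemma}

\begin{proof}
Let $S\cong\bS$. By \eqref{eq:plant} with $\pi(H)$ in place of $H$, the planted mean of $\chi_S$ given $\pi$ is $\lambda^{|S|}$ if $S\subseteq\pi(H)$, and zero otherwise. Since $\pi^{-1}(S)$ is a uniform copy of $\bS$, we get $\EE_\PP[\chi_S]=\lambda^{|\bS|}N_{\bS,H}/N_\bS$. Summing over the $N_\bS$ copies gives the first formula. By orthonormality and Cauchy--Schwarz, $(\Adv^{\le D})^2=\sum_{|S|\le D}\EE_\PP[\chi_S]^2$, and the copies of $\bS$ contribute $a_\bS^2$ to this sum.
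\end{proof}

\section{Proof of Main Theorem}

\subsection{Proof Strategy}
After division by $\sqrt{N_\bS}$, the count $f_\bS$ has planted mean $a_\bS$. We show that its fluctuations are at most of the order of the largest $a_\bR$ with $\bR\subsetneq\bS$. Removing edges from a star leaves a smaller star, so it is enough to find $t$ for which $a_t$ is much larger than $a_0,\dots,a_{t-1}$. Once some star has a large advantage, the maximizer of $a_t^{1/t}$ has this property.

\subsection{Key Lemmas}
The first lemma makes no assumption on $p$ or $H$.

\begin{lemma}[Variance bound]\label{lem:variance}
For every shape $\bS$ with $1\le|\bS|\le D$,
\[
\sqrt{\Var_\PP[f_\bS]}\le 2^{D}\sqrt{N_\bS}\,\max_{\bR\subsetneq\bS}a_\bR.
\]
\end{lemma}

The second is the only place where $p=\Omega(1)$ is used.

\begin{lemma}[Reduction to stars]\label{lem:stars}
If $D=O(1)$ and $p=\Omega(1)$, then
\[
\Adv^{\le D}\lesssim\Big(\max_{0\le t\le D}a_t\Big)^D.
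\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}: Combining the Lemmas}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ have degree at most $D$. The definition of $\Adv^{\le D}$, applied to $\pm(f-\EE_\QQ[f])$, gives
\begin{equation}\label{eq:lower}
|\EE_\PP[f]-\EE_\QQ[f]|\le\Adv^{\le D}\sqrt{\Var_\QQ[f]}.
\end{equation}
This proves the first statement.

Now suppose that $\Adv^{\le D}\to\infty$. By Lemma~\ref{lem:stars},
\[
\alpha:=\max_{1\le s\le D}a_s^{1/s}\to\infty,
\]
so we may assume $\alpha\ge1$. Let $t$ attain the maximum and put $\bS=\bK_{1,t}$. Then $a_\bS=\alpha^t\to\infty$. Every $\bR\subsetneq\bS$ is empty or a smaller star, so $a_\bR\le\alpha^{|\bR|}\le\alpha^{t-1}$. By \eqref{eq:null} and Lemma~\ref{lem:variance},
\begin{equation}\label{eq:ratio}
\frac{\max\{\sqrt{\Var_\PP[f_\bS]},\sqrt{\Var_\QQ[f_\bS]}\}}{|\EE_\PP[f_\bS]-\EE_\QQ[f_\bS]|}
\le\frac{\max\{2^D\alpha^{t-1},1\}}{\alpha^t}=\frac{2^D}{\alpha}\to0.
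\end{equation}
Thus $f_\bS$ strongly separates $\PP$ and $\QQ$.
\end{proof}

\subsection{Proof of Key Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
Both $f_\bS$ and $\QQ$ are invariant under permutations of the vertices. So the law of $f_\bS$ under $\PP$ is that of $f_\bS(G_0\cup H)$, with $H$ fixed and $G_0\sim\QQ$. Group the copies $S$ of $\bS$ by their planted part $R=S\cap H$. By \eqref{eq:plant},
\begin{equation}\label{eq:group}
f_\bS(G_0\cup H)=\lambda^{|\bS|}N_{\bS,H}+\sum_{\substack{R\subseteq H\\ |R|<|\bS|}}\lambda^{|R|}g_R(G_0),
\qquad\text{where}\quad
g_R=\sum_{\substack{S\cong\bS\\ S\cap H=R}}\chi_{S\setminus R}.
\end{equation}

The characters in $g_R$ are distinct, so $\|g_R\|^2$ is at most the number of copies of $\bS$ in $K_n$ that contain $R$. By symmetry this number depends only on the shape $\bR$ of $R$. There are $N_\bS N_{\bR,\bS}$ pairs $R'\subseteq S$ with $R'\cong\bR$ and $S\cong\bS$, and they are shared equally among the $N_\bR$ choices of $R'$. Therefore
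\[
\|g_R\|^2\le\frac{N_\bS N_{\bR,\bS}}{N_\bR}.
\]

The first term of \eqref{eq:group} is constant, and $H$ has $N_{\bR,H}$ edge subsets of shape $\bR$. The triangle inequality for $\|\cdot\|$ and Lemma~\ref{lem:adv} now give
\[
\sqrt{\Var_\PP[f_\bS]}
\le\sum_{\bR\subsetneq\bS}N_{\bR,H}\,\lambda^{|\bR|}\sqrt{\frac{N_\bS N_{\bR,\bS}}{N_\bR}}
=\sqrt{N_\bS}\sum_{\bR\subsetneq\bS}\sqrt{N_{\bR,\bS}}\;a_\bR.
\]
Finally, $\sum_\bR\sqrt{N_{\bR,\bS}}\le\sum_\bR N_{\bR,\bS}=2^{|\bS|}\le 2^D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stars}]
Let $1\le|\bS|\le D$. Let $M_{\bS,H}=|\mathrm{Aut}(\bS)|\,N_{\bS,H}$ be the number of embeddings of $\bS$ in $H$, that is, of injective vertex maps sending edges to edges. Since $N_\bS\asymp n^{v(\bS)}$, Lemma~\ref{lem:adv} gives
\begin{equation}\label{eq:embed}
a_\bS\asymp\lambda^{|\bS|}M_{\bS,H}\,n^{-v(\bS)/2}.
\end{equation}

Choose a minimal set $F$ of edges of $\bS$ that covers all its vertices. By minimality, each edge of $F$ has an endpoint of degree one in $F$. So the components $\bT_1,\dots,\bT_r$ of $F$ are stars, with $r\le D$ and $\sum_i v(\bT_i)=v(\bS)$. An embedding of $\bS$ is determined by its restrictions to these stars, so $M_{\bS,H}\le\prod_i M_{\bT_i,H}$. Applying \eqref{eq:embed} to $\bS$ and to each $\bT_i$, we obtain
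\[
a_\bS\lesssim\lambda^{|\bS|-|F|}\prod_{i=1}^r a_{\bT_i}\lesssim\Big(\max_{0\le t\le D}a_t\Big)^D,
\]
where the last step uses $\lambda=O(1)$ and $a_0=1$. The same bound holds trivially for the empty shape. The claim follows from Lemma~\ref{lem:adv} by summing over the $O(1)$ shapes.
\end{proof}

\section{Proof of the Extension}

\begin{proof}[Proof of Theorem \ref{thm:allp}]
By \eqref{eq:lower}, strong separation forces $\Adv^{\le D}\to\infty$. Conversely, suppose that $\Adv^{\le D}\to\infty$. The sum in Lemma~\ref{lem:adv} has $O(1)$ terms, so
\[
\alpha:=\max_{1\le|\bS|\le D}a_\bS^{1/|\bS|}\to\infty.
\]
Let $\bS$ attain the maximum and put $t=|\bS|$. Then $a_\bS=\alpha^t$, and once $\alpha\ge1$ we have $a_\bR\le\alpha^{t-1}$ for all $\bR\subsetneq\bS$. So \eqref{eq:null} and Lemma~\ref{lem:variance} again give \eqref{eq:ratio}.
\end{proof}

\begin{remark}
The proofs of Lemmas~\ref{lem:adv} and~\ref{lem:variance} never use that an edge has two vertices. Theorem~\ref{thm:allp} therefore holds, with the same proof, for $k$-uniform hypergraphs with $k$ fixed (take $n\ge kD$). This does not conflict with \cite{DMW}. There the planted hypergraph is random even up to isomorphism, so it cannot be fixed by symmetry as in the first step of Lemma~\ref{lem:variance}.
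\end{remark}

\section{Conclusion and Future Directions}

The optimality of stars rests on two separate facts. Symmetry turns a large constant-degree advantage into strong separation at every density, and the assumption $p=\Omega(1)$ ensures that some star has a large advantage. We close with two questions.
\begin{enumerate}
\item For $p=o(1)$, or for hypergraphs, which shapes are needed in Theorem~\ref{thm:allp}? For a family of shapes closed under removing edges, Lemma~\ref{lem:variance} already handles the variance, so only a comparison of subgraph counts in $H$ remains.
\item For which growing $D$ does a diverging advantage still imply strong separation? Lemma~\ref{lem:variance} holds for all $D\le n/2$, but the number of shapes then grows, and a large advantage may be spread over many of them.
\end{enumerate}

\begin{thebibliography}{10}

\bibitem{BB}
Kiril Bangachev and Guy Bresler.
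\newblock Graph quasirandomness for hypothesis testing of stochastic block models.
\newblock arXiv:2504.17202, 2025.

\bibitem{BW}
Alan Buckser and Alexander~S. Wein.
\newblock Low-degree upper bounds in statistical testing.
\newblock arXiv:2612.43765.

\bibitem{CL}
Xuan Chen and Shuangping Li.
\newblock Rigorous low-degree implications for planted subgraph detection: Noise and treewidth.
\newblock arXiv:2608.06279, 2026.

\bibitem{DMW}
Abhishek Dhawan, Cheng Mao, and Alexander~S. Wein.
\newblock Detection of dense subhypergraphs by low-degree polynomials.
\newblock arXiv:2304.08135, 2023.

\bibitem{EH}
Dor Elimelech and Wasim Huleihel.
\newblock Detecting arbitrary planted subgraphs in random graphs.
\newblock arXiv:2503.19069, 2025.

\bibitem{Hop18}
Samuel Hopkins.
\newblock {\em Statistical inference and the sum of squares method}.
\newblock PhD thesis, Cornell University, 2018.

\bibitem{Jer92}
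Mark Jerrum.
\newblock Large cliques elude the Metropolis process.
\newblock {\em Random Structures \& Algorithms}, 3(4):347--359, 1992.

\bibitem{KWB}
Dmitriy Kunisky, Alexander~S. Wein, and Afonso~S. Bandeira.
\newblock Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio.
\newblock In {\em ISAAC Congress}, pages 1--50. Springer, 2019.

\bibitem{MNSZ}
Elchanan Mossel, Jonathan Niles-Weed, Nike Sun, and Ilias Zadik.
\newblock On the second Kahn--Kalai conjecture.
\newblock arXiv:2209.03326, 2022.

\bibitem{YZZ}
Xifan Yu, Ilias Zadik, and Peiyuan Zhang.
\newblock Counting stars is constant-degree optimal for detecting any planted subgraph.
\newblock {\em Mathematical Statistics and Learning}, 8:105--164, 2025. Also arXiv:2403.17766; extended abstract in COLT 2024.

\end{thebibliography}

\end{document}
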